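# A Sign-Flip Proof of the Skewness-Based Criterion for Heteroscedastic Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise in a causal mechanism is symmetric, the gradient of the log density can reveal the causal direction, even if the noise level depends on the cause. For the model $Y=f(X)+\sigma(X)N$, the main theorem of Lin et al. (2025) states that the $y$-component of this gradient has third moment zero, and that the $x$-component has nonzero third moment under an explicit integral condition. We derive both assertions at once from the substitution $N\mapsto -N$. The proof evaluates no integral and requires only that the third moments in question exist. It also shows that the integral condition is necessary. One coefficient in the published condition must be corrected, from $\sigma'/\sigma^2$ to $-\sigma'/\sigma$. A case study with Gaussian cause and noise shows that the second assertion is false without this correction.

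## 1 Introduction

The joint distribution of two variables does not in general determine which one causes the other (Pearl, 2009). Functional causal models resolve the ambiguity by restricting how noise enters the mechanism (Shimizu et al., 2006; Hoyer et al., 2008). Heteroscedastic models are a flexible instance, in which the cause controls both the location and the scale of the effect.

For symmetric noise, Lin et al. (2025) proposed to read the direction from the *score*, the gradient of the log density. Their Theorem 1 says that the score is unskewed in the effect coordinate and, under a model restriction, skewed in the cause coordinate. They prove the two assertions by separate computations of double integrals, supported by four moment conditions and by bounds on the scale function. Theirs is the only earlier proof we know.

In this work, we replace both computations by one equality in distribution. Changing the sign of the noise negates the effect component of the score, and turns the cause component $U+V$ into $U-V$. The theorem then follows from

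$$\tfrac12\left[(U+V)^3+(U-V)^3\right]=U^3+3UV^2 .$$

None of the auxiliary moment conditions or bounds is needed.

We also correct the statement. The published model restriction contains a chain-rule error, and we give a model that satisfies it but violates the conclusion. The corrected restriction is *equivalent* to the conclusion, so no valid form of the theorem can cover more models.

## 2 Related Work

**Heteroscedastic Noise Models.** Identifiability of location-scale models was studied by Khemakhem et al. (2021), Immer et al. (2023), and Strobl and Lasko (2023). The closest work is Lin et al. (2025). The criterion, the form of the model restriction, and the observation that odd terms cancel are all due to them. Klippert and Marx (2026) discuss that criterion and develop a likelihood-based method for skewed noise.

**Causal Discovery with the Score.** Rolland et al. (2022) used the score to find sinks in additive Gaussian models. Montagna et al. (2023) treated more general additive noise, using the fact that the score at a sink is a function of its noise term. We likewise express the score through the noise.

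**Sign Symmetry.** The devices we use are classical. Averaging a function over a random input and its reflection is the method of antithetic variates (Hammersley and Morton, 1956). The oddness of the score of a symmetric density is central to adaptive estimation (Stone, 1975; Bickel, 1982), and Hemerik et al. (2020) build tests from sign flips of scores. Labouriau (2026, Proposition 8.5) uses a related odd/even separation in symmetric location-scale families. Our contribution is the shorter proof that these devices give, its weaker hypotheses, and the correction.

## 3 Problem Setup and Preliminaries

**Symbols and notations.** We write $W\overset{d}{=}W'$ for equality in distribution, and call $W$ *symmetric* if $W\overset{d}{=}-W$. In a directed acyclic graph (DAG), $\mathrm{pa}(X_i)$ denotes the parents of $X_i$, and a *sink* is a node without children.

### 3.1 Heteroscedastic Symmetric Noise Models

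A bivariate heteroscedastic symmetric noise model (HSNM) is

$$Y=f(X)+\sigma(X)N. \tag{1}$$

Here $f,\sigma\in C^1(\mathbb R)$ and $\sigma>0$. The variables $X$ and $N$ are independent, with positive $C^1$ densities $p_x$ and $p_n$, and $p_n$ is even. Consequently the function

$$\ell:=p_n'/p_n$$

is odd.

A multivariate HSNM on a DAG has one equation $X_i=f_i(\mathrm{pa}(X_i))+\sigma_i(\mathrm{pa}(X_i))N_i$ for each node. The functions $f_i$ and $\sigma_i>0$ are $C^1$, and the noises are independent with even, positive $C^1$ densities.

### 3.2 Score Function and Skewness

Let $p$ be the joint density of $(X,Y)$. The components of the score are the random variables

$$S_x=\partial_x\log p(X,Y),\qquad S_y=\partial_y\log p(X,Y).$$

In the multivariate model we set $S_k=\partial_{x_k}\log p(X_1,\dots,X_d)$.

**Definition 1** (as in Theorem 1 of Lin et al., 2025). For each coordinate $j$, let

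$$\mathit{SkewScore}_j(p)=\left|\mathbb E[S_j^3]\right|.$$

This quantity is *defined* when $\mathbb E|S_j|^3<\infty$.

Under the regularity conditions of Lin et al., both skewnesses in model (1) are defined. Appendix A checks this.

## 4 The Skewness-Based Criterion by a Sign Flip

### 4.1 Identification

The cause influences the joint density through its own marginal, through the scale of the effect, and through the location of the effect. Only the last contribution to $S_x$ depends on the sign of the noise. We therefore keep the first two together. Set

$$A=\frac{p_x'}{p_x}-\frac{\sigma'}{\sigma},\qquad B=-\frac{f'}{\sigma},\qquad C=-\frac{\sigma'}{\sigma},$$

and

$$U=A(X)+C(X)\,N\ell(N),\qquad V=B(X)\,\ell(N). \tag{2}$$

**Assumption 1** (Model restriction, corrected). The number $\Delta:=\mathbb E[U^3+3UV^2]$ is nonzero. Written out,

$$\Delta=\iint\Big[\big(A(x)+C(x)u\ell(u)\big)^3+3\big(B(x)\ell(u)\big)^2\big(A(x)+C(x)u\ell(u)\big)\Big]\,p_x(x)p_n(u)\,\mathrm dx\,\mathrm du\neq0. \tag{3}$$

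This is Assumption 1 of Lin et al., except that they have $\sigma'/\sigma^2$ in place of $C$. Section 5 shows why the change is needed.

**Theorem 1.** *Let $(X,Y)$ follow model (1).*

1. *The component $S_y$ is symmetric. In particular, $\mathit{SkewScore}_y(p)=0$ whenever it is defined.*
2. *If $\mathit{SkewScore}_x(p)$ is defined, then the integral in (3) converges absolutely and $\mathit{SkewScore}_x(p)=|\Delta|$. In particular, $\mathit{SkewScore}_x(p)\neq0$ if and only if Assumption 1 holds.*

The proof is in Appendix B. The same sign flip applies at any sink of a larger graph.

**Corollary 2.** *In a multivariate HSNM, $S_k$ is symmetric for every sink $k$. Hence, if all skewnesses are defined and $\mathbb E[S_k^3]\neq0$ at each node with a child, then the sinks are exactly the nodes of skewness zero.*

The proof is in Appendix C. The second sentence is Corollary 2 of Lin et al., whose hypothesis is $\mathbb E[S_k^3]\ne0$ written as an integral.

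### 4.2 Comparison with the Original Proof

Both proofs are elementary, and both start from the chain rule and the evenness of $p_n$. The proof of Lin et al. (2025, Appendix E) then has three ingredients that we no longer need.

- **Computing with integrals.** For the effect, it changes variables in a double integral, factors the result, and evaluates one factor. For the cause, it starts again with a second double integral. In our proof, one equality in distribution handles both coordinates.
- **Cancelling term by term.** It expands the cube of a three-term sum. Four of the ten monomials must then be discarded, through the vanishing of $\mathbb E[\ell(N)]$, $\mathbb E[N\ell(N)^2]$, $\mathbb E[N^2\ell(N)^3]$ and $\mathbb E[\ell(N)^3]$. In our proof, the cancellation is a pointwise identity in $U$ and $V$, and no moment of the noise appears.
- **Separate integrability conditions.** Splitting the integral requires each piece to converge, which is what its moment conditions and bounds on $\sigma$ guarantee. We average two variables that have the law of $S_x^3$, so they are integrable as soon as the statement makes sense.

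## 5 Case Study: The Coefficient in the Model Restriction

Put $u=(y-f(x))/\sigma(x)$. The contribution of the scale to $\partial_xu$ is

$$-\frac{(y-f(x))\,\sigma'(x)}{\sigma(x)^2}=-\frac{\sigma'(x)}{\sigma(x)}\,u .$$

In the proof of Theorem 1 of Lin et al., the coefficient of $u$ appears first as $-\sigma'/\sigma^2$ and then as $+\sigma'/\sigma^2$, and their Assumption 1 adopts the latter. The score formula in their multivariate corollary is correct. For two variables it gives our $C$, which indicates that Assumption 1 above is the intended one.

The versions agree when $\sigma$ is constant, but not in general. Write $\Delta[c]$ for the integral in (3) with a function $c$ in place of $C$.

**Proposition 3.** *There is a model (1), with $X,N\sim\mathcal N(0,1)$ and satisfying all regularity conditions of Lin et al., such that*

$$\Delta[\sigma'/\sigma^2]<0,\qquad \Delta[-\sigma'/\sigma^2]<0,\qquad\text{but}\qquad \mathit{SkewScore}_x(p)=0 .$$

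The proof is in Appendix D. Thus the second assertion of the published theorem is false as printed, and repairing only the sign does not help. The `SkewScore` algorithm of Lin et al. does not use this coefficient and is unaffected.

## 6 Conclusion

Both halves of the skewness-based criterion follow from one sign flip of the noise. The argument applies whenever the skewnesses exist. With the corrected coefficient, the model restriction describes exactly the bivariate HSNMs in which the criterion separates cause from effect.

## Appendix A. Discussion on the Regularity Conditions

This appendix confirms that Theorem 1 covers every model admitted by Lin et al. It is not used in the proof of that theorem.

They assume that $\sigma$, $\sigma'$ and $1/\sigma$ are bounded. In our notation, their Assumptions 2 and 3 add that

$$\frac{p_x'(X)}{p_x(X)},\qquad f'(X),\qquad \ell(N),\qquad N\ell(N)$$

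belong to $L^3$. The bounds then give $U\in L^3$ and $\ell(N)/\sigma(X)\in L^3$. Together with the independence of $X$ and $N$, they also give $V\in L^3$. By (4) below, both skewnesses are defined.

Our hypotheses are strictly weaker. Take $X,N\sim\mathcal N(0,1)$ and $Y=e^XN$, so that none of $\sigma,\sigma',1/\sigma$ is bounded. Then $S_y=-Ne^{-X}$ and $S_x=N^2-1-X$ lie in $L^3$, and their skewnesses are $0$ and $8$.

## Appendix B. Proof of Theorem 1

**Proof.** With $u=(y-f(x))/\sigma(x)$, we have

$$\log p(x,y)=\log p_x(x)-\log\sigma(x)+\log p_n(u),\qquad \partial_yu=\frac1{\sigma(x)},\qquad \partial_xu=B(x)+C(x)u .$$

At the point $(X,Y)$ we have $u=N$, so the chain rule gives

$$S_x=U+V,\qquad S_y=\frac{\ell(N)}{\sigma(X)}. \tag{4}$$

Replacing $N$ by $-N$ preserves the law of $(X,N)$. Since $\ell$ is odd, it fixes $U$ and negates both $V$ and $S_y$. Therefore

$$(U+V,\;S_y)\overset{d}{=}(U-V,\;-S_y).$$

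The second coordinate gives part 1. If $\mathbb E|S_x|^3<\infty$, the first coordinate shows that $(U+V)^3$ and $(U-V)^3$ are integrable with the same mean. Their average is then integrable, and

$$\mathbb E[S_x^3]=\mathbb E\left[\frac{(U+V)^3+(U-V)^3}{2}\right]=\mathbb E[U^3+3UV^2]=\Delta .$$

This is part 2. $\blacksquare$

## Appendix C. Proof of Corollary 2

**Proof.** If $k$ is a sink, then $x_k$ occurs only in the $k$-th factor of $p(x)=\prod_i p(x_i\mid \mathrm{pa}(x_i))$. Hence

$$S_k=\frac{\ell_k(N_k)}{\sigma_k(\mathrm{pa}(X_k))},\qquad \ell_k=p_{N_k}'/p_{N_k}.$$

The noise $N_k$ is symmetric and independent of $\mathrm{pa}(X_k)$, and $\ell_k$ is odd. Replacing $N_k$ by $-N_k$ therefore gives $S_k\overset{d}{=}-S_k$. So sinks have skewness zero, and by hypothesis no other node does. $\blacksquare$

## Appendix D. Proof of Proposition 3

**Proof.** Let $\chi$ be a smooth, even, compactly supported function equal to $1$ on $[-1,1]$, and set

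$$\sigma(x)=\exp\big(\chi(x)\,x^2/4\big).$$

Let $f$ be smooth and nonconstant, with $f'=0$ outside $[0,1]$. The functions $\sigma,\sigma',1/\sigma,f'$ are bounded and $X,N$ are standard Gaussian, so all the conditions recalled in Appendix A hold.

Let $c$ be any bounded odd continuous function. Since $\ell(u)=-u$,

$$\Delta[c]=\mathbb E\Big[\big(A(X)-c(X)N^2\big)^3\Big]+3\,\mathbb E\Big[B(X)^2N^2\big(A(X)-c(X)N^2\big)\Big].$$

The function $A$ is odd because $p_x$ and $\sigma$ are even. Hence the first term vanishes, by the symmetry $X\mapsto-X$. Using $\mathbb E[N^2]=1$ and $\mathbb E[N^4]=3$ in the second term,

$$\Delta[c]=3\,\mathbb E\Big[B(X)^2\big(A(X)-3c(X)\big)\Big]. \tag{5}$$

The continuous function $B$ vanishes outside $[0,1]$ and is not identically zero. On $[0,1]$ we have $\sigma'/\sigma=x/2$ and $A(x)=-3x/2$. Thus, for $0<x\le1$,

$$A(x)-3c(x)=\begin{cases}0, & c=C=-\sigma'/\sigma,\\[4pt] -\dfrac{3x}{2}\big(1\pm e^{-x^2/4}\big)<0, & c=\pm\sigma'/\sigma^2 .\end{cases}$$

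All three choices of $c$ are bounded, odd and continuous. By (5), $\Delta[\pm\sigma'/\sigma^2]<0$ and $\Delta=\Delta[C]=0$. Theorem 1 now gives $\mathit{SkewScore}_x(p)=0$. $\blacksquare$
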